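# Controlling Amendment Winners Is Hard for Uniformly Random Votes and Worst-Case Agendas

Claude

*Autonomous unpublished manuscript*

## Abstract

The known hardness proofs for controlling the amendment and the successive procedures use specially constructed votes. We show that for the amendment procedure the votes can be uniformly random, provided that the agenda may depend on them.

Let $n$ voters rank $m$ candidates uniformly at random, where $n\le m^{4-\varepsilon}$ and $m$ is polynomially bounded in $n$. For some $\delta=\delta(\varepsilon)>0$, the following holds with high probability. For every Boolean formula of size at most $m^\delta$, one can efficiently order the candidates so that a fixed candidate wins exactly when the set of added and deleted voters satisfies the formula, as long as this set has at most $\min\{\sqrt n,m^\delta\}$ members. The exponent $4$ in this statement is optimal.

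Consequently, unless $\mathsf{NP}=\mathsf{RP}$, no polynomial-time algorithm solves any of the four standard voter control problems for all agendas on even a fixed positive fraction of these profiles. In contrast, under the sincere successive procedure all eight standard control problems are easy on almost all profiles, for all agendas and for voter budgets up to $n/4$.

## 1 Introduction

Legislatures usually choose among competing motions by a series of majority votes, held in an order called the agenda. Under the *amendment procedure*, the current leader meets the next candidate, and the survivor continues. Under the *successive procedure*, candidates are put to the vote one at a time until a majority prefers the current one to all later ones. The influence of the agenda is a classical subject (see, e.g., the works of Farquharson [8], McKelvey [13], and Miller [14]). Bredereck et al. [5] studied the complexity of agenda control and manipulation for both procedures.

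Yang [22] analyzed the eight standard control problems [1, 10], in which a controller adds or deletes voters or candidates to make a given candidate win or lose. For the amendment procedure, the four voter control problems are $\mathsf{W[1]}$-hard or $\mathsf{W[2]}$-hard, and the four candidate control problems are polynomial-time solvable. For the successive procedure, six of the eight problems are hard. The first question left for future research in [22] is whether this hardness is more than a worst-case phenomenon.

We answer a mathematical version of that question. An instance contains both a preference profile and an agenda. We keep the worst case over agendas, and ask which problems remain hard when the profile is typical.

Our main result, Theorem 1, says that on almost every profile the amendment procedure can be *programmed*. Suppose that the number $m$ of candidates is polynomially bounded in the number $n$ of voters, and that $n\le m^{4-\varepsilon}$. Just by ordering the candidates, a chair can make the victory of a fixed candidate equal to any small Boolean formula of the turnout, for all turnouts close to the registered electorate. The chair designs no vote and no candidate, and each candidate appears on the agenda exactly once. The same holds for the $h$-amendment procedures introduced in [22].

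Table 1 shows the consequences for control. We also obtain a polynomial inapproximability factor on random profiles, whereas the bounds in [22] are logarithmic and concern constructed profiles.

**Table 1.** The last column assumes $n\le m^{4-\varepsilon}$ and $m\le n^{O(1)}$. Its hardness results use randomized reductions. Voters are sincere.

| Procedure | Control types | All profiles [22] | Almost all profiles, all agendas |
|---|---|---|---|
| amendment | voters (4) | $\mathsf{W[1]}$- or $\mathsf{W[2]}$-hard | $\mathsf{NP}$-hard, $\mathsf{W[SAT]}$-hard (Thm. 4) |
| amendment | candidates (4) | $\mathsf P$ | $\mathsf P$ [22] |
| successive | voters, constructive (2) | $\mathsf{W[1]}$- or $\mathsf{W[2]}$-hard | $\mathsf P$ for budgets $\le n/4$ (Thm. 3) |
| successive | voters, destructive (2) | $\mathsf P$ | $\mathsf P$ [22] |
| successive | candidates (4) | $\mathsf{W[1]}$- or $\mathsf{W[2]}$-hard | $\mathsf P$ (Thm. 3) |

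### 1.1 Motivation

The main objection to complexity as a protection for elections is that hardness tends to disappear once the votes are no longer chosen by a reduction. It often disappears for single-peaked votes (see the work of Faliszewski et al. [7]). For uniformly random votes, random attempts at manipulation succeed with inverse-polynomial probability [9, 15], and a greedy algorithm usually computes Dodgson scores when there are many voters [11].

Xia [20] determined the order of magnitude of the number of voters that must be changed in a random election with a fixed number of candidates. Xia and Zheng [21] proved that winner determination for several rules is hard in semi-random models. Their reductions encode the hard instance in nonuniform vote distributions. In our setting the votes are exactly uniform, and the agenda carries the instance.

A second motivation is the power of the chair. Miller [14] showed that the attainable amendment winners are the members of the top cycle. McKelvey [13] and Bell [2] showed that the top cycle typically contains every alternative, in spatial and random models respectively. These results let a chair choose one outcome for one known electorate. Theorem 1 lets a single agenda prescribe whether a candidate wins for superpolynomially many electorates at once. In a related spirit, Iglesias, Ince, and Loh [12] implemented arithmetic with voting trees in which candidates may be repeated.

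The difficulty is that a random profile offers no gadgets. A close comparison carries only a weak signal about any one voter, it can be used only once, and the procedure remembers nothing but its leader. We extract the signal by correlation, as in one-bit compressed sensing [17]. We then boost it with Valiant's amplifier [19], which can be evaluated in one pass with logarithmically many states (see the work of Braverman, Garg, and Zamir [4] on the coin problem). Finally, we show that a random profile has enough suitable candidates to represent that many states.

### 1.2 Organization

Section 2 gives definitions and the tools that we cite. Section 3 proves the main theorem, shows its limits, and treats the successive procedure. Section 4 derives algorithmic lower bounds, and Section 5 concludes.

## 2 Preliminaries

### 2.1 Elections

Let $C$ be a set of $m$ candidates, with a distinguished candidate $p$ fixed in advance. Let $V$ be a set of $n$ registered voters, let $W$ be a possibly empty set of at most $n$ unregistered voters, and let $N=V\cup W$. A *profile* assigns a linear order on $C$ to each voter in $N$. In a *random profile*, these orders are independent and uniform.

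Throughout, $m$ is bounded by a fixed polynomial in $n$, and $n$ is sufficiently large. *With high probability* (whp) means with probability $1-o(1)$ as $n\to\infty$.

A *change set* is a set $T\subseteq N$. Its registered members are deleted and its unregistered members are added, so the voters who take part are those in $V\triangle T$. Let $M_T(a,b)$ be the number of them who prefer $a$ to $b$, minus the number who prefer $b$ to $a$. Put $M=M_\emptyset$. We say that $a$ *beats* $b$ under $T$ if $M_T(a,b)>0$.

We say that $a$ *firmly beats* $b$, written $a\Rightarrow b$, if $M(a,b)>\sqrt n$. In that case $a$ beats $b$ under every $T$ with $|T|\le\sqrt n$.

An *agenda* is a linear order on $C$. We use the procedures as defined in [22].

- **$h$-Amendment.** The first remaining candidate is the *leader*. If the leader beats each of the next $h$ remaining candidates (or all of them, if fewer remain), these candidates are eliminated. Otherwise the leader is eliminated. The last survivor wins. The amendment procedure is the case $h=1$.
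- **Successive.** The winner is the first candidate whom a strict majority of the voters rank above all of its successors.

### 2.2 Election Control Problems

In constructive control by adding voters (CCAV), the input is a profile, an agenda, and a budget $k$. The question is whether $p$ wins under some $T\subseteq W$ with $|T|\le k$. In constructive control by deleting voters (CCDV), we have $W=\emptyset$ and $T\subseteq V$. The destructive versions, DCAV and DCDV, ask that $p$ not win.

The four candidate control problems are analogous. The controller either adds at most $k$ candidates from a given set of unregistered ones, or deletes at most $k$ candidates other than $p$. The agenda is then restricted to the participating candidates.

### 2.3 Auxiliary Results

A *formula* is a binary tree of AND and OR gates whose leaves are literals or constants. Its *size* is its number of leaves. If the variables of a formula $F$ are indexed by voters, $F(T)$ denotes its value on the indicator vector of $T$.

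**Fact 1** (Spira [18]). *A formula of size $j\ge2$ can be transformed in polynomial time into an equivalent formula of depth $O(\log j)$.*

**Fact 2** (Diaconis and Freedman [6]). *Draw $j$ balls from an urn with $n$ balls of two colors. The color sequences obtained with and without replacement have total variation distance at most $4j/n$.*

**Fact 3** (Zaitsev [23], as stated in [3, (1.1)]). *Let $Y$ be a sum of independent mean-zero vectors in $\mathbb R^r$, each of Euclidean norm at most $b$. For every $\lambda>0$, $Y$ can be coupled with a centered Gaussian vector $Z$ of the same covariance so that*
$$\Pr[\|Y-Z\|>\lambda]\le c_1r^2\exp\!\big(-c_2\lambda/(r^2b)\big),$$
*where $c_1,c_2>0$ are absolute constants.*

## 3 Our Results

**Theorem 1.** *For every $\varepsilon\in(0,1)$ there are $\delta\in(0,1)$ and a randomized polynomial-time algorithm with the following property. Suppose that $n\le m^{4-\varepsilon}$ and $m\le n^{O(1)}$, and let*
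$$K=\big\lfloor\min\{\sqrt n,\,m^\delta\}\big\rfloor .$$
*Whp over a random profile and the algorithm's coins, the following holds simultaneously for all formulas $F$ over $N$ of size at most $m^\delta$ and all positive integers $h\le m^\delta$. Given the profile, $F$, and $h$, the algorithm outputs an agenda on $C$ with $p$ last such that, for every $T\subseteq N$ with $|T|\le K$,*
$$p\text{ is the $h$-amendment winner under }T\iff F(T)=1 .$$

The proof occupies Sections 3.1–3.4, where we assume $n\le m^{4-\varepsilon}$.

### 3.1 Firm Comparisons in a Random Profile

Generate the profile by giving each candidate $a$ independent uniform utilities $a_v\in[0,1]$, one for each voter $v$. Let $\nu=\sqrt{n/3}$ and $\psi(t)=1-2(t-\lfloor t\rfloor)$. Define
$$z(a,b)=\frac1\nu\sum_{v\in V}\psi(a_v-b_v),\qquad s(a)=\frac1\nu\sum_{v\in V}(2a_v-1).$$
Almost surely $s(a)=-z(a,\mathbf 0)$, where $\mathbf 0$ is the zero vector. Since $\operatorname{sign}(t)=2t+\psi(t)$ for $0<|t|<1$, we also have
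$$M(a,b)/\nu=s(a)-s(b)+z(a,b). \tag{1}$$
If this quantity is at least $2$, then $a\Rightarrow b$, because $2\nu>\sqrt n$.

The algorithm does not see the utilities. It uses the normalized Borda score
$$\beta(a)=\frac1{(m-1)\nu}\sum_{b\ne a}M(a,b).$$
Given the utilities of $a$, this is a scaled sum of $n(m-1)$ independent signs, and its mean is $s(a)$. Hoeffding's inequality gives $\Pr[|\beta(a)-s(a)|>1]\le2e^{-(m-1)/6}$. Hence whp
$$|\beta(a)-s(a)|\le1\quad\text{for all }a\in C. \tag{2}$$

For a fresh random candidate $x$ and fixed $a$ and $b$, the variable $z(x,a)$ has mean $0$ and variance $1$. Its covariance with $z(x,b)$ is
$$\frac1n\sum_{v\in V}\Psi(a_v-b_v),\qquad\text{where }\ \Psi(t)=3\int_0^1\psi(u)\psi(u+t)\,du .$$
Call $A\subseteq C$ *regular* if this covariance has absolute value at most $n^{-1/3}$ for all distinct $a,b\in A\cup\{\mathbf 0\}$. The function $\Psi$ has period $1$ and mean $0$, and $|\Psi|\le1$. So a given pair violates the bound with probability at most $2e^{-n^{1/3}/2}$, and whp all subsets of $C$ are regular.

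Majority margins are classically known to be asymptotically Gaussian [16]. We need a version with growing dimension and small error.

**Lemma 1.** *Fix the utilities of a regular set $A$ with $|A|\le\ln m$, and let $x\notin A$. The vector $Y=(s(x),(z(x,a))_{a\in A})$ can be coupled with a standard Gaussian vector $G=(G_0,(G_a)_{a\in A})$ so that $\Pr[\|Y-G\|>1]\le m^{-2}$.*

*Proof.* Let $r=|A|+1=O(\log n)$, and let $\Sigma$ be the covariance matrix of $Y$. Regularity gives $\|\Sigma^{1/2}-I\|\le\|\Sigma-I\|\le rn^{-1/3}$ in operator norm.

The vector $Y$ is a sum of $n$ independent mean-zero vectors of norm at most $\sqrt r/\nu$. By Fact 3, it can be coupled to lie within $1/2$ of $\Sigma^{1/2}G$, except with probability $c_1r^2\exp(-c_2\nu/(2r^{5/2}))$. Moreover, $\|\Sigma^{1/2}G-G\|\le1/2$ unless $\|G\|>n^{1/3}/(2r)$. Both failure probabilities are $\exp(-n^{\Omega(1)})$. ∎

The case $A=\emptyset$ gives
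$$\Pr[|s(x)|>t+1]\le2e^{-t^2/2}+m^{-2}\qquad(t\ge0). \tag{3}$$

Let $\alpha=1/250$. The *weight* of a candidate $a$ is $1+\beta(a)^2$, and the weight of a set is the sum of the weights of its members. A candidate is *light* if its weight is at most $(\alpha/10)\ln m$.

**Lemma 2.** *Whp the following statements hold.*

*(a) For all disjoint $A^+,A^-\subseteq C$ of total weight at most $\alpha\ln m$, at least $m^{1/5}$ candidates $x$ of weight at most $10$ satisfy $a\Rightarrow x$ for all $a\in A^+$ and $x\Rightarrow a$ for all $a\in A^-$.*

*(b) Every candidate $a$ is firmly beaten by at least $m^{1/5}$ candidates $x$ with $|\beta(x)|\le|\beta(a)|/2+4$.*

*Proof.* We use the fact that, for $t\ge0$, a standard Gaussian lies in $[t,t+1]$ with probability at least $\exp(-(t+1)^2/2-1)$.

(a) Let $A=A^+\cup A^-$. Under (2), $1+s(a)^2$ is at most three times the weight of $a$. It therefore suffices to treat regular sets $A$ with
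$$|A|\le\ln m\qquad\text{and}\qquad\sum_{a\in A}(1+s(a)^2)\le3\alpha\ln m.$$
These conditions depend only on the utilities of $A$, which we now fix. For $x\notin A$, consider the event
$$|G_0|\le1,\qquad G_a\ge|s(a)|+5\ \ (a\in A^-),\qquad G_a\le-|s(a)|-5\ \ (a\in A^+).$$
Its probability is at least
$$\tfrac12\prod_{a\in A}e^{-37(1+s(a)^2)}\ge\tfrac12m^{-111\alpha}.$$
If the event occurs and $\|Y-G\|\le1$, then $|s(x)|\le2$, and (1) gives all the required firm comparisons.

Thus each $x\notin A$ has these properties with probability at least $m^{-1/2}$, independently of the others. By the Chernoff bound, fewer than $m^{1/5}$ candidates have them with probability at most $\exp(-m^{1/5})$. Take a union bound over the at most $(2m+1)^{\ln m}$ choices of $(A^+,A^-)$. Finally, under (2), $|s(x)|\le2$ implies that $x$ has weight at most $10$.

(b) By (3), whp every candidate has $|s(a)|\le\sqrt{3\ln m}$. Fix the utilities of such a candidate $a$ with $\{a\}$ regular, and let $t=|s(a)|/2$. The event that $G_0\in[t,t+1]$ and $G_a\ge t+4$ has probability at least
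$$e^{-t^2-O(t+1)}\ge m^{-3/4-o(1)}.$$
If the event occurs and $\|Y-G\|\le1$, then $s(x)\in[t-1,t+2]$ and $z(x,a)\ge t+3$. So $x\Rightarrow a$ by (1). Under (2), also $|\beta(x)|\le t+3\le|\beta(a)|/2+4$.

The expected number of candidates with these values of $s$ and $z$ is at least $m^{1/4-o(1)}$. The Chernoff bound and a union bound over $a$ finish the proof. ∎

### 3.2 Disposing of Unused Candidates

Our program will use few candidates, but the others must appear on the agenda too. We place them in a prefix whose outcome does not depend on the turnout.

**Lemma 3.** *Assume the conclusions of Lemma 2. Let $R\subseteq C$ with $|R|<m^{1/5}$, and let $c\notin R$ be light. One can find in polynomial time an order of $C\setminus R$ that ends in $c$ and has the following property. On every agenda that begins with this order, for every $h$ and every $T$ with $|T|\le\sqrt n$, the candidate $c$ becomes the leader while all of $R$ still remains.*

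*Proof.* We first show that every vertex of the digraph $(C\setminus R,\Rightarrow)$ is reachable from $c$. If $a\ne c$ is light, Lemma 2(a) gives $x\notin R$ with $c\Rightarrow x\Rightarrow a$. If $a$ is not light, then $|\beta(a)|>8$, so Lemma 2(b) gives $x\notin R$ with $x\Rightarrow a$ and $|\beta(x)|<|\beta(a)|$. Induction in increasing order of $|\beta|$ proves the claim.

List $C\setminus R$ by nonincreasing distance from $c$. Then each listed candidate other than $c$ is firmly beaten by a later listed candidate.

At every moment of the procedure, the remaining candidates are the leader and a suffix of the agenda. In particular, when a candidate becomes the leader, all its successors remain. Suppose that a listed candidate $a\ne c$ leads, and let $b$ be a later listed candidate with $b\Rightarrow a$. Then $a$ can eliminate neither $b$ nor any successor of $b$. So $a$ is eventually eliminated, and the next leader is no later than $b$. Repeating this argument shows that $c$ becomes the leader. ∎

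### 3.3 Reading the Turnout from Close Comparisons

Let $\tau=n\bmod2$, and fix a numbering of $C$. A pair $(y,x)$ with $y$ numbered before $x$ is *close* if $M(y,x)=\tau$. Put
$$\eta=\min\{\varepsilon/10,\alpha/100\},\qquad L=\lfloor m^\eta\rfloor,\qquad g=\lfloor m^{1-\varepsilon/8}\rfloor .$$
Fix $L$ disjoint groups of $g$ candidates in $C\setminus\{p\}$. In group $i$, the algorithm picks a close pair $(y_i,x_i)$ uniformly at random. Let $\sigma_i(v)=1$ if voter $v$ prefers $y_i$ to $x_i$, and $\sigma_i(v)=-1$ otherwise. Then $\sigma_i$ belongs to
$$\Omega_\tau=\Big\{\sigma\in\{\pm1\}^N:\sum_{v\in V}\sigma(v)=\tau\Big\}.$$
If the group has no close pair, let $\sigma_i$ be an independent uniform element of $\Omega_\tau$. This convention serves only the analysis.

**Lemma 4.** *The vectors $\sigma_1,\dots,\sigma_L$ are independent and uniform on $\Omega_\tau$. Whp every group has a close pair, and $p$ and all the $y_i$ and $x_i$ are light.*

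*Proof.* Different groups have independent utilities. Permuting the registered voters preserves both the distribution of the profile and the set of close pairs, and the choice of a pair ignores $W$. This proves the first statement.

Let $Z$ count the close pairs in one group. Each pair is close with probability $\Theta(n^{-1/2})$, so $\mathbb EZ=\Theta(g^2/\sqrt n)$.

Except with probability $e^{-n/8}$, a given candidate $a$ has $a_v\in[1/4,3/4]$ for at least $n/4$ registered voters. Fix such utilities. Then $M(a,b)$ is a sum of independent signs, at least $n/4$ of which can be generated by using a fair coin with probability $1/2$. Conditioning on which fair coins are used shows that $M(a,b)$ takes any given value with probability $O(n^{-1/2})$.

It follows that two pairs sharing one candidate are both close with probability $O(1/n)$. Disjoint pairs are independent. Hence $\operatorname{Var}Z\le\mathbb EZ+O(g^3/n)$, and Chebyshev's inequality gives
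$$\Pr[Z<\mathbb EZ/2]=O(\sqrt n/g^2+1/g)=O(m^{-\varepsilon/4}).$$

Call $a$ *extreme* if $|s(a)|>1+\sqrt{(\alpha/12)\ln m}$. Under (2), every candidate that is not extreme is light. By (3), a given candidate is extreme with probability $O(m^{-\alpha/24})$. This settles the claim for $p$.

Let $Z'$ count the close pairs in the group that have an extreme member. Conditioning on that member as above gives $\mathbb EZ'=O(m^{-\alpha/24})\,\mathbb EZ$. So the probability that the group has no close pair, or that its chosen pair has an extreme member, is at most
$$\Pr[Z<\mathbb EZ/2]+2\,\mathbb EZ'/\mathbb EZ=O(m^{-\varepsilon/4}+m^{-\alpha/24})=o(1/L).$$
A union bound over the groups completes the proof. ∎

Let $\rho_i(v)=-\sigma_i(v)$ for $v\in V$ and $\rho_i(v)=\sigma_i(v)$ for $v\in W$. Define the bit
$$B_i(T)=\mathbf 1\Big[\tau+\sum_{v\in T}\rho_i(v)>0\Big].$$
It says whether $y_i$ beats $x_i$ under $T$. For a voter $u$, let $E_{i,u}$ be the literal $B_i$ if $\rho_i(u)=1$, and the literal $\neg B_i$ otherwise. The algorithm can read off from the profile which literal this is. Put $\gamma=1/(8\sqrt K)$.

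**Lemma 5.** *Fix $u\in N$ and $T$ with $|T|\le K$. Then $\Pr[E_{i,u}(T)=1]$ is at most $\frac12+\frac\gamma4$ if $u\notin T$, and at least $\frac12+\gamma$ if $u\in T$.*

*Proof.* The signs of the registered voters are drawn without replacement from an urn that is balanced up to one ball. Those of the unregistered voters are independent and uniform. By Fact 2, the signs $\rho_i(v)$ for $v\in T\cup\{u\}$ are within total variation distance $5(K+1)/n$ of independent uniform signs. This distance is at most $\gamma/4$ because $K\le\sqrt n$. We may therefore compute with independent uniform signs, at a cost of $\gamma/4$.

If $u\notin T$, then $\rho_i(u)$ is independent of $B_i(T)$, and the probability is $1/2$.

If $u\in T$, let $S=\tau+\sum_{v\in T\setminus\{u\}}\rho_i(v)$. When $S\in\{0,1\}$, we have $B_i(T)=1$ exactly if $\rho_i(u)=1$, so $E_{i,u}(T)=1$. For other values of $S$, the bit $B_i(T)$ does not depend on $\rho_i(u)$, so $E_{i,u}(T)$ is a fair bit. With $j=|T|-1$,
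$$\Pr[S\in\{0,1\}]=2^{-j}\binom j{\lfloor j/2\rfloor}\ge\frac1{2\sqrt{j+1}}\ge4\gamma .$$
The probability is thus at least $\frac12+2\gamma$. ∎

The next lemma amplifies this bias by Valiant's method [19].

**Lemma 6.** *There is $D_0=O(\log K+\log\log m)$ with the following property. Cut $1,\dots,L$ into consecutive batches of $2^{D_0}$ indices, discarding any remainder. For each batch $j$ and voter $u$, the algorithm can build a formula $\Gamma_{j,u}$ of depth $D_0$ whose leaves correspond, in order, to the indices $i$ of the batch. The leaf for $i$ is $B_i$, $\neg B_i$, or a constant. Whp,*
$$\Gamma_{j,u}(T)=\mathbf 1[u\in T]\quad\text{for all }j,\text{ all }u,\text{ and all }T\text{ with }|T|\le K.$$

*Proof.* Let $\varphi=(\sqrt5-1)/2$. The solution of $\lambda+(1-\lambda)(\frac12+\frac\gamma2)=\varphi$ lies in $(0,1/4)$. Round it to a dyadic $\lambda$ with error at most $\gamma/24$. Mark each index independently with probability $\lambda$. The leaf for $i$ is the constant $1$ if $i$ is marked, and $E_{i,u}$ otherwise.

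For fixed $u$ and $T$, the leaves are independent and identically distributed. By Lemma 5, their mean is at most $\varphi-\gamma/8$ if $u\notin T$, and at least $\varphi+\gamma/8$ if $u\in T$.

Combine the leaves in a complete tree of gadgets $(b_1\wedge b_2)\vee(b_3\wedge b_4)$. One layer of gadgets maps the mean $q$ to $f(q)=2q^2-q^4$. This function is increasing on $[0,1]$, and
$$f(q)-q=q(1-q)(q^2+q-1),\qquad f'(\varphi)=4\varphi^2>3/2.$$
So $O(\log(1/\gamma))$ layers move the mean out of a fixed neighborhood of $\varphi$. A constant number of further layers bring it within $1/8$ of $\mathbf 1[u\in T]$. Since $f(q)\le2q^2$ and $1-f(q)\le4(1-q)^2$, another $O(\log\log(1/\xi))$ layers reduce the error probability to $\xi$.

Take $\xi=(2n+1)^{-K-1}m^{-2}$. As $n\le m^4$, the depth is $O(\log K+\log\log m)$ with an absolute constant. There are at most $m$ batches, $2n$ voters, and $(2n+1)^K$ sets $T$. The total failure probability is therefore at most $1/m$. ∎

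### 3.4 The $h$-Amendment Procedure

*Proof of Theorem 1.* Assume the conclusions of Lemmas 2, 4, and 6. They hold whp and involve neither $F$ nor $h$. The rest of the construction is deterministic. If any search in it fails, the algorithm outputs an arbitrary agenda with $p$ last.

**Step 1: A formula that reads each comparison once.** By Fact 1, we may replace $F$ by an equivalent formula of depth $D_1=O(\delta\log m)$. If its $j$th leaf is the variable of voter $u$, substitute $\Gamma_{j,u}$. If the leaf is the negated variable, substitute the negation of $\Gamma_{j,u}$, pushed to the leaves. If it is a constant, substitute a complete tree of depth $D_0$ with that constant at every leaf.

The resulting formula $\Phi$ has depth at most $D=D_0+D_1=O(\delta\log m)$, with an absolute implied constant. Fix $\delta\le\eta$ so small that
$$2^D\le m^\eta\qquad\text{and}\qquad10(2D+4)\le(\alpha/2)\ln m. \tag{4}$$
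Then there are enough batches, and $\Phi$ has $\ell\le L$ leaves. Its $t$th leaf is $B_t$, $\neg B_t$, or a constant. By Lemma 6, $\Phi(T)=F(T)$ whenever $|T|\le K$.

**Step 2: Evaluation with few states.** Evaluate $\Phi$ from left to right, skipping the right subtree of a gate whenever the left child determines its value. For $0\le t\le\ell$, let the *state* $q_t(T)$ be the index of the first leaf after position $t$ that is read. If there is none, the state is the value of $\Phi(T)$, written $\mathsf{true}$ or $\mathsf{false}$.

Let $Q_0=\{1\}$. For $t\ge1$, let $Q_t$ consist of $\mathsf{true}$, $\mathsf{false}$, and the first leaf of the right subtree of each gate that has leaf $t$ in its left subtree. Then
$$|Q_t|\le D+2,\qquad t\in Q_{t-1},\qquad Q_{t-1}\setminus\{t\}\subseteq Q_t,\qquad Q_\ell=\{\mathsf{true},\mathsf{false}\}.$$

If $q_{t-1}\ne t$, then $q_t=q_{t-1}$. If $q_{t-1}=t$, leaf $t$ is read. Its value is passed upward until it either becomes the value of the root or arrives from the left at a gate that it does not determine. Hence $q_t=\operatorname{next}(t,B_t(T))$ for an easily computed function with values in $Q_t$. In particular, $q_t\in Q_t$ for all $t$.

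**Step 3: Candidates as states.** We choose a *representative* $c_{t,q}\in C$ for each $0\le t\le\ell$ and each $q\in Q_t$. The *program* is the list
$$c_{0,1};\quad y_1,\,x_1,\,(c_{1,q})_{q\in Q_1};\quad\dots;\quad y_\ell,\,x_\ell,\,(c_{\ell,q})_{q\in Q_\ell};\quad p .$$
For $t\ge1$, let
$$H_t=\{c_{t-1,q}:q\in Q_{t-1}\setminus\{t\}\}\cup\{y_t,x_t\}.$$
Give each member of $H_t$ a *target* in $Q_t$. The target of $c_{t-1,q}$ is $q$, that of $y_t$ is $\operatorname{next}(t,1)$, and that of $x_t$ is $\operatorname{next}(t,0)$.

Choose the representatives in the order of the list. Each $c=c_{t,q}$ must have weight at most $10$. It must differ from $p$, from all $y_i$ and $x_i$ with $i\le\ell$, and from all earlier choices. We also require the following.

- **(P1)** If $t\ge1$, then $c$ firmly beats each member of $H_t$ with target $q$, and every other member of $H_t$ firmly beats $c$.
- **(P2)** Every earlier representative $c_{t,q'}$ with the same $t$ firmly beats $c$.
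- **(P3)** If $t<\ell$ and $q=t+1$, then $y_{t+1}\Rightarrow c$. If $t<\ell$ and $q\ne t+1$, then $c\Rightarrow y_{t+1}$ and $c\Rightarrow x_{t+1}$.
- **(P4)** If $t=\ell$, then $p\Rightarrow c$ for $q=\mathsf{true}$, and $c\Rightarrow p$ for $q=\mathsf{false}$.

These conditions compare $c$ with distinct candidates that are already fixed: at most $2D+4$ representatives and at most four other light candidates. By (4), their total weight is at most $\alpha\ln m$. Lemma 2(a) therefore offers at least $m^{1/5}$ choices for $c$, which is more than the number of excluded candidates.

Run the amendment procedure on the program under a change set $T$ with $|T|\le K$. We claim that after the $t$th block the leader is $c_{t,q_t(T)}$. This is clear for $t=0$. For $t\ge1$ there are two cases.

- If $q_{t-1}\ne t$, the leader survives $y_t$ and $x_t$ by (P3).
- If $q_{t-1}=t$, then $y_t$ takes over by (P3). It survives $x_t$ if $B_t(T)=1$, and is replaced by $x_t$ otherwise.

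In both cases the leader is now a member of $H_t$ with target $q_t$. By (P1), it survives the representatives listed before $c_{t,q_t}$ and is then replaced by $c_{t,q_t}$. By (P2), the new leader survives the rest of the block. This proves the claim. By (P4), $p$ wins exactly when $q_\ell(T)=\mathsf{true}$, that is, when $F(T)=1$.

**Step 4: General $h$.** Before each entry $b$ of the program except the first, insert $h-1$ unused candidates, called *fillers*. Each filler must be firmly beaten by $b$ and by every candidate that can be the leader when $b$ comes up in Step 3. These are at most $2D+4$ representatives and at most two other light candidates, so Lemma 2(a) applies. The padded program has at most $h(\ell(D+4)+2)<m^{1/5}$ entries, so unused choices always exist.

Suppose that the leader $a$ faces these fillers and $b$. If $a$ beats $b$, all $h$ of them are eliminated. Otherwise $a$ is eliminated. Each filler then becomes the leader and is eliminated at once, because $b$ is among its next $h$ successors. Finally $b$ becomes the leader. Thus the $h$-amendment procedure on the padded program reproduces the run in Step 3.

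**Step 5: The remaining candidates.** Apply Lemma 3 with $c=c_{0,1}$, and let $R$ be the rest of the padded program. Output the resulting order, followed by $R$ in program order. Under every $T$ with $|T|\le K$, the procedure reaches a moment when exactly the padded program remains. By Steps 3 and 4, $p$ wins if and only if $F(T)=1$.

Every choice is made by scanning candidates or pairs and comparing margins, so the algorithm runs in polynomial time. ∎

### 3.5 Limits of the Main Theorem

The exponent $4$ in Theorem 1 cannot be increased. Moreover, when $m^\delta\ge\sqrt n$, the bound $K$ is optimal up to a factor of $O(\sqrt{\log m})$.

**Theorem 2.** *Consider a random profile.*

*(a) Let $\varepsilon\in(0,1)$ and $n\ge m^{4+\varepsilon}$. Whp no change set of size at most $n^{\varepsilon/20}$ alters the $h$-amendment winner, for any agenda and any $h$.*

*(b) Let $n^{1/4}\le m\le n^{O(1)}$. Whp some set of $\lceil4\sqrt{n\ln m}\rceil$ voters can be deleted so that $p$ is the $h$-amendment winner for every agenda and every $h$.*

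*Proof.* (a) Let $k=n^{\varepsilon/20}$. A given pair has $|M(a,b)|\le k$ with probability $O(k/\sqrt n)$. There are at most $m^2\le n^{1/2-\varepsilon/10}$ pairs. So whp no comparison can be changed by $k$ voters.

(b) Whp $\sum_{v\in V}(2p_v-1)\ge-\sqrt{n\ln m}$, and at least $\lceil4\sqrt{n\ln m}\rceil$ registered voters have $p_v\le1/20$. Fix such utilities of $p$, and let $T$ consist of that many of these voters. Each $M_T(p,b)$ is then a sum of at most $n$ independent signs, with mean at least $2.6\sqrt{n\ln m}$. By Hoeffding's inequality, it is nonpositive with probability at most $m^{-3}$. So whp $p$ beats every other candidate under $T$ and is never eliminated. ∎

### 3.6 The Successive Procedure

No agenda gives the sincere successive procedure comparable power on a random profile.

**Theorem 3.** *Let $m\le n^{O(1)}$. There is a polynomial-time algorithm that, on a $1-o(1)$ fraction of all profiles, solves the eight control problems for the successive procedure for all agendas, all candidate budgets, and all voter budgets up to $n/4$.*

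*Proof.* A random voter ranks a given candidate above two given others with probability $1/3$. By Hoeffding's inequality and a union bound, whp at most $3n/8$ registered voters do so, for every choice of the three candidates. These voters are outnumbered by at least $n/4$, so no change set of size at most $n/4$ creates a strict majority of such voters.

Hence a candidate with two or more successors never wins. The penultimate candidate wins if it beats the last one, and the last one wins otherwise.

Voter control now concerns one comparison and is solved greedily. For adding candidates, only additions among the final two positions matter, so we try all sets of at most two candidates. For deleting candidates, deletions before the penultimate survivor are useless. So we try each choice of the last two survivors, and also the deletion of everyone but $p$. ∎

This contrast depends on sincere voting. Under *sophisticated* voting [8, 14], the successive procedure accepts a candidate when that candidate beats the outcome of the remaining agenda.

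**Corollary 1.** *Theorem 1 also holds for the successive procedure with sophisticated voting, with $p$ first on the agenda.*

*Proof.* By backward induction, the outcome is the amendment winner of the reversed agenda, except that the leader now survives a tie. Firm comparisons are unaffected. List each close pair as $x_t,y_t$, and exchange the roles of its two members in (P3). Once the pair is entered, $y_t$ again emerges exactly when $B_t(T)=1$. The proof of Theorem 1 for $h=1$ then applies, and we reverse its agenda. ∎

## 4 Algorithmic Lower Bounds

Fix $h$ and a polynomial-time computable function $m=m(n)$ with $n\le m^{4-\varepsilon}$ and $m\le n^{O(1)}$. Let $X$ be CCAV, CCDV, DCAV, or DCDV for the $h$-amendment procedure. For the two adding problems, take $|W|=n$.

An algorithm *handles* a profile if it is correct on that profile for every agenda with $p$ last and every budget $k\le\sqrt n$. It *handles a positive fraction of profiles* if there is $\theta>0$ such that, for all large $n$, it handles at least a $\theta$ fraction of them.

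Recall that $\mathsf{W[SAT]}$ consists of the parameterized problems reducible to deciding whether a formula has a satisfying assignment with exactly $\kappa$ true variables. It contains every class $\mathsf{W}[t]$.

**Theorem 4.** *Let $X$ and $m$ be as above, and let $\delta$ be as in Theorem 1.*

*(a) If a polynomial-time algorithm for $X$ handles a positive fraction of profiles, then $\mathsf{NP}=\mathsf{RP}$.*

*(b) The same holds if correctness only means returning a successful change set of size at most $kn^{\delta/10}$ whenever one of size at most $k$ exists.*

*(c) If an algorithm for $X$ with running time $f(k)\,n^{O(1)}$, for a computable $f$, handles a positive fraction of profiles, then every problem in $\mathsf{W[SAT]}$ has a randomized fixed-parameter algorithm with one-sided error.*

*(d) If one-way functions exist, there is a polynomial-time samplable distribution of instances of $X$ whose profile is exactly uniform, such that a solution exists whp but every randomized polynomial-time algorithm finds one with probability $o(1)$.*

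*Proof.* Let $\chi$ be a formula of size $j$. Since $K\ge\lfloor n^{\delta/4}\rfloor$, we can choose $n=j^{O(1)}$ with $K\ge2jn^{\delta/10}$. Identify the variables of $\chi$ with distinct voters whom the controller may add or delete. Draw a random profile, and apply Theorem 1 with $F=\chi$ for constructive control or $F=\neg\chi$ for destructive control.

Whp, a change set $T$ with $|T|\le K$ is successful exactly when $\chi(T)=1$. The same profile and coins work for every formula of size at most $2j$. In (a)–(c), with probability at least $\theta-o(1)$ the profile is also one that the algorithm handles. Call this event *good*.

(a) Use the budget $k=j$. On the good event, the algorithm decides the satisfiability of $\chi$, and of $\chi$ conjoined with up to $j$ literals. Fixing the variables one at a time yields a satisfying assignment if one exists. We accept only after checking that assignment. A constant number of repetitions gives an $\mathsf{RP}$ algorithm for satisfiability.

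(b) Again use $k=j$. If $\chi$ is satisfiable and the good event occurs, the returned set has size at most $K$. It therefore encodes a satisfying assignment, which we check.

(c) Given a formula and a parameter $\kappa$ not exceeding its number of variables, let $\chi$ be its conjunction with a polynomial-size formula saying that exactly $\kappa$ of these variables are true. Proceed as in (a) with the budget $k=\kappa$.

(d) Let $\pi$ be a one-way function. For a given $n$, draw a uniform string $w$ of length $\lfloor n^{\delta'}\rfloor$. Let $\chi$ be the Cook–Levin formula whose satisfying assignments encode the preimages of $\pi(w)$ of that length. For a small enough constant $\delta'>0$, its size is at most $K$. Build the instance from a random profile as above, with budget $K$.

The profile is uniform. Whp a solution exists and every solution encodes a preimage. The instance can be generated from $\pi(w)$ and $n$ alone, and only polynomially many values of $n$ correspond to each length of $w$. An algorithm with constant success probability for infinitely many $n$ would thus invert $\pi$ with constant probability for infinitely many lengths, a contradiction. ∎

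By Corollary 1, the same conclusions hold for the sophisticated successive procedure, with $p$ first on the agenda.

## 5 Conclusion

For $n\le m^{4-\varepsilon}$ and polynomially bounded $m$, our results convey the following message.

- Voter control for the amendment procedure is hard without unusual preferences. Unless $\mathsf{NP}=\mathsf{RP}$, no domain restriction that retains a positive fraction of all profiles makes it tractable.
- The hardness of controlling the sincere successive procedure does require unusual preferences, at least for candidate control and for voter budgets up to $n/4$.
- Near $m=n^{1/4}$, the dependence of the amendment winner on small changes in turnout passes from none at all to any small formula that the chair wishes.

The results are asymptotic, and the constant $\delta$ is very small. The hard agendas depend on the profile. We claim no hardness for agendas chosen independently of the votes, or for elections of the sizes seen in legislatures.

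Three questions remain open.

- Is voter control easy on almost all profiles for all budgets when $n\ge m^{4+\varepsilon}$? Theorem 2(a) covers only small budgets.
- Does the hardness extend to the full-amendment procedure of [22], where $h=m-1$?
- Which models of correlated preferences admit an analogue of Theorem 1?

## References

[1] J. Bartholdi, C. Tovey, M. Trick. How hard is it to control an election? *Math. Comput. Modelling* 16, 1992.

[2] C. Bell. A random voting graph almost surely has a Hamiltonian cycle when the number of alternatives is large. *Econometrica* 49, 1981.

[3] P. Berthet, D. Mason. Revisiting two strong approximation results of Dudley and Philipp. *IMS Lecture Notes Monogr. Ser.* 51, 2006.

[4] M. Braverman, S. Garg, O. Zamir. Tight space complexity of the coin problem. *FOCS*, 2021.

[5] R. Bredereck, J. Chen, R. Niedermeier, T. Walsh. Parliamentary voting procedures: Agenda control, manipulation, and uncertainty. *J. Artif. Intell. Res.* 59, 2017.

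[6] P. Diaconis, D. Freedman. Finite exchangeable sequences. *Ann. Probab.* 8, 1980.

[7] P. Faliszewski, E. Hemaspaandra, L. Hemaspaandra, J. Rothe. The shield that never was: Societies with single-peaked preferences are more open to manipulation and control. *Inf. Comput.* 209, 2011.

[8] R. Farquharson. *Theory of Voting*. Yale University Press, 1969.

[9] E. Friedgut, G. Kalai, N. Keller, N. Nisan. A quantitative version of the Gibbard–Satterthwaite theorem for three alternatives. *SIAM J. Comput.* 40, 2011.

[10] E. Hemaspaandra, L. Hemaspaandra, J. Rothe. Anyone but him: The complexity of precluding an alternative. *Artif. Intell.* 171, 2007.

[11] C. Homan, L. Hemaspaandra. Guarantees for the success frequency of an algorithm for finding Dodgson-election winners. *J. Heuristics* 15, 2009.

[12] J. Iglesias, N. Ince, P.-S. Loh. Computing with voting trees. *SIAM J. Discrete Math.* 28, 2014.

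[13] R. McKelvey. Intransitivities in multidimensional voting models and some implications for agenda control. *J. Econ. Theory* 12, 1976.

[14] N. Miller. Graph-theoretical approaches to the theory of voting. *Amer. J. Polit. Sci.* 21, 1977.

[15] E. Mossel, M. Rácz. A quantitative Gibbard–Satterthwaite theorem without neutrality. *Combinatorica* 35, 2015.

[16] R. Niemi, H. Weisberg. A mathematical solution for the probability of the paradox of voting. *Behavioral Science* 13, 1968.

[17] Y. Plan, R. Vershynin. Robust 1-bit compressed sensing and sparse logistic regression: A convex programming approach. *IEEE Trans. Inf. Theory* 59, 2013.

[18] P. Spira. On time-hardware complexity tradeoffs for Boolean functions. *4th Hawaii Symposium on System Sciences*, 1971.

[19] L. Valiant. Short monotone formulae for the majority function. *J. Algorithms* 5, 1984.

[20] L. Xia. How many vote operations are needed to manipulate a voting system? arXiv:1204.1231, 2012.

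[21] L. Xia, W. Zheng. Beyond the worst case: Semi-random complexity analysis of winner determination. arXiv:2210.08173, 2022.

[22] Y. Yang. On the parameterized complexity of controlling amendment and successive winners. arXiv:2501.00860, 2025.

[23] A. Yu. Zaitsev. Estimates of the Lévy–Prokhorov distance in the multivariate central limit theorem for random vectors with finite exponential moments. *Theory Probab. Appl.* 31(2), 203–220, 1986.
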